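\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Rad}{\mathcal{R}_T}
\newcommand{\Lap}{\mathcal{L}_T}
\newcommand{\Vp}{\mathcal{V}^{\mathrm{prop}}_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Properness in Transductive Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $T$ known instances are presented once each, in an adversarial order, the minimax regret under the absolute loss equals the Rademacher complexity of the comparison class. The forecaster attaining this value is improper. We ask how much is lost if the learner must commit to a member of the class before each instance arrives. We show that the worst-case loss is a factor of $(1+o(1))\ln T$. If the experts take $K+1$ equally spaced values, the factor is $\Theta(\min\{\sqrt K,\ln T\})$, and so it is constant for binary classes. However, this constant is out of reach of efficient reductions to empirical risk minimization (ERM): any proper learner making at most $\exp(cT^{1/4})$ ERM calls loses a factor of order $\ln T$ on some binary class. The logarithmic upper bound is attained with one call per round, for every Lipschitz loss, by a random playout with Laplace variables.
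\end{abstract}

\section{Introduction}

In transductive online learning \cite{BKM97}, the learner is given a set of $T$ unlabeled instances in advance, and then predicts their labels one at a time. For binary labels and the absolute loss, this game has an exact solution. The Minimax Forecaster of \cite{CFHHSW97,Chung94} has regret equal to the Rademacher complexity $\Rad(\F)$ of the comparison class $\F$. Cesa-Bianchi and Shamir \cite{CS11} implemented it with two ERM computations per round, and extended it to convex Lipschitz losses. They also observed that it does not need to know the order of the instances. This observation is the basis of their algorithm for online collaborative filtering, where each entry of a matrix is requested at most once.

These forecasters are \emph{improper}: they wait for the instance, and then compute a prediction for that instance alone. The predictions they would have made on the other instances need not be consistent with any expert, or with any mixture of experts. A \emph{proper} forecaster selects an expert first, possibly at random, and is then tested on an instance of the adversary's choice. In collaborative filtering, this is the difference between answering queries one by one and maintaining a matrix from the class.

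In this paper we ask whether the Rademacher complexity still determines the regret when the forecaster has to be proper. The two neighboring models suggest that it does. If the order is known, properness is free, since the minimax prediction lies between the smallest and largest expert predictions. If the adversary can repeat instances at will, the proper and improper minimax regrets both lie between the sequential Rademacher complexity and twice that quantity \cite{RST15}. We show that the model of \cite{CS11}, which sits between these two, behaves differently. The worst-case ratio between the regret and $\Rad(\F)$ is as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
Values of the experts & Improper \cite{CS11} & Proper & Proper, $\mathrm{poly}(T)$ ERM calls\\
\hline
Binary & $1$ & $\Theta(1)$ & $\Theta(\ln T)$\\
$K+1$, equally spaced & $1$ & $\Theta(\min\{\sqrt K,\ln T\})$ & $\Theta(\ln T)$\\
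Arbitrary in $[-1,1]$ & $1$ & $(1+o(1))\ln T$ & $(1+o(1))\ln T$\\
\hline
\end{tabular}
\end{center}
Thus properness has an information-theoretic cost, governed by the resolution of the experts' predictions, and a separate computational cost, which is already present for binary classes.

Our algorithm is a version of follow-the-perturbed-leader \cite{KV05}. Perturbing the known instances goes back to Kakade and Kalai \cite{KK05}. The closest algorithm is that of Syrgkanis, Krishnamurthy and Schapire \cite{SKS16}, who place Laplace noise on every known instance and allow repetitions. Both methods are proper, and both have regret bounds scaling as $T^{3/4}$ on $T$ distinct instances. We remove the noise from an instance once it has been used, as in the random playouts of \cite{CS11}. The general link between playouts and perturbed leaders is due to \cite{RSS12}, and related methods for smoothed or i.i.d.\ instances appear in \cite{HHSY22,BH26}. For experts with few values, we combine this algorithm with two results of Talagrand on Bernoulli processes \cite{Tal93}.

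The cost of properness has been studied for mistake bounds in the non-transductive model \cite{HLM21,CM26}. Lower bounds for learners that access the class through an oracle appear in \cite{HK16}, and for the transductive model in \cite{AHR25,Wu26}. The transductive bounds apply to improper learners, and so cannot exceed $\Rad(\F)$ once two agnostic ERM calls per round are allowed. To our knowledge, no gap between proper regret and Rademacher complexity was previously known in this model.

We also revisit the two applications in \cite{CS11}, and show that the rates obtained there for VC classes and for trace-norm constrained matrices are attainable properly. We stress that the table describes the worst class of each type. We do not characterize the proper minimax regret of an individual class.

\section{Proper Forecasters}
\label{sec:setting}

We identify the instances with $[T]=\{1,\dots,T\}$, and an expert with a vector $f=(f(1),\dots,f(T))$. The class $\F\subseteq[-1,1]^T$ is nonempty and compact. At each round $t=1,\dots,T$, a proper forecaster draws an expert $f_t\in\F$. The adversary, who knows the past but not this draw, chooses an instance $\pi_t\notin\{\pi_1,\dots,\pi_{t-1}\}$ and an outcome $y_t$. Both are then revealed. Given a loss function $\ell$, the expected regret after $t$ rounds is
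\[
\E\left[\sum_{s=1}^{t}\ell\bigl(f_s(\pi_s),y_s\bigr)-\min_{f\in\F}L_t(f)\right],
\qquad\text{where}\quad L_t(f)=\sum_{s=1}^{t}\ell\bigl(f(\pi_s),y_s\bigr).
\]
Our upper bounds hold whenever $\ell$ is $\rho$-Lipschitz in its first argument. Our lower bounds use outcomes in $\{-1,+1\}$ and the absolute loss $|p-y|=1-py$. For that loss, let $\Vp(\F)$ be the minimax expected regret of a proper forecaster after $T$ rounds. Since the loss is affine in $p$, allowing $f_t$ to lie in the convex hull of $\F$ would not change this value.

Let $\sigma\in\{-1,+1\}^T$ be uniform, and let $\xi\in\reals^T$ have independent coordinates with the Laplace density $\frac12e^{-|x|}$. The Rademacher and Laplace complexities of $\F$ are
\[
\Rad(\F)=\E\max_{f\in\F}\ip{\sigma}{f},
\qquad
\Lap(\F)=\E\max_{f\in\F}\ip{\xi}{f}.
\]
Uniformly random outcomes show that $\Vp(\F)\ge\Rad(\F)$. Also, $\Rad(\F)>0$ unless $\F$ is a single point. We define the \emph{price of properness} as
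\[
P(T)=\sup_{\F}\frac{\Vp(\F)}{\Rad(\F)},
\]
where the supremum is over classes with at least two experts. We define $P_K(T)$ in the same way for classes taking values in $\Gamma_K=\{-1+2j/K: j=0,\dots,K\}$. Binary classes correspond to $K=1$.

We will use Massart's inequality, which states that $N$ vectors of Euclidean norm at most $r$ have Rademacher complexity at most $r\sqrt{2\ln N}$. In the lower bounds, we bring the number of instances up to exactly $T$ by adding instances on which all experts agree. These affect neither the regret nor $\Rad(\F)$.

\begin{remark}
The Minimax Forecaster is improper already for the class of standard basis vectors $\{e_1,\dots,e_T\}$ with $T\ge3$. Its first prediction is $2^{1-T}$, whichever instance is requested. These values sum to less than $1$, whereas the predictions of any mixture of experts sum to exactly $1$.
\end{remark}

\section{The Laplace Forecaster}
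\label{sec:laplace}

Algorithm~\ref{alg:laplace} plays out the unseen instances with Laplace variables, and commits to the leader. It makes one ERM call per round, on an objective consisting of the past losses and a linear term. For the absolute loss with binary outcomes, and for binary classes under any loss, this amounts to maximizing a linear function over $\F$.

\begin{algorithm}[ht]
\caption{The Laplace Forecaster}
\label{alg:laplace}
\begin{algorithmic}
\STATE \textbf{Input:} class $\F$, Lipschitz constant $\rho$
\STATE $S_0:=[T]$
\FOR{$t=1$ to $T$}
  \STATE Draw fresh independent Laplace variables $\xi_i$ for $i\in S_{t-1}$
  \STATE Commit to an expert $f_t\in\F$ maximizing $\rho\sum_{i\in S_{t-1}}\xi_if(i)-L_{t-1}(f)$
  \STATE Receive $\pi_t$ and $y_t$, and let $S_t:=S_{t-1}\setminus\{\pi_t\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis rests on the fact that the Laplace density at any point equals the smaller of the two tail probabilities at that point.

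\begin{lemma}
\label{lem:tail}
If $\psi:\reals\to[0,\infty)$ is convex and Lipschitz, and $\zeta$ is a Laplace variable, then $\E|\psi'(\zeta)|\le\E\,\psi(\zeta)$.
\end{lemma}
\begin{proof}
Choose $a\in[-\infty,+\infty]$ such that $\psi$ is nonincreasing to the left of $a$ and nondecreasing to its right. Since $\psi\ge0$, the value $\psi(\zeta)$ is at least the integral of $|\psi'|$ over the interval between $a$ and $\zeta$. A point $u\neq a$ lies in this interval with probability $\Prob(\zeta>u)$ or $\Prob(\zeta<u)$, and both are at least $\frac12e^{-|u|}$. Hence $\E\,\psi(\zeta)\ge\int|\psi'(u)|\,\frac12e^{-|u|}\,du$.
\end{proof}

\begin{theorem}
\label{thm:laplace}
Let $\ell$ be $\rho$-Lipschitz in its first argument, and not necessarily convex. After any number $t\le T$ of rounds, the expected regret of the Laplace Forecaster is at most
\[
\rho\,\Lap(\F)\le\rho\,H_T\,\Rad(\F),
\qquad\text{where}\quad H_T=\sum_{j=1}^{T}\frac1j .
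\]
\end{theorem}
\begin{proof}
Define the potential
\[
\Phi_t=\E_\xi\max_{f\in\F}\Bigl(\rho\sum_{i\in S_t}\xi_if(i)-L_t(f)\Bigr).
\]
Then $\Phi_0=\rho\,\Lap(\F)$, and $\Phi_t\ge-\min_fL_t(f)$ by Jensen's inequality. It therefore suffices to show that for every history, and every choice of $\pi_t=i$ and $y_t=y$,
\begin{equation}
\label{eq:step}
\E_\xi\,\ell\bigl(f_t(i),y\bigr)+\Phi_t\le\Phi_{t-1}.
\end{equation}

Fix $\xi_j$ for $j\in S_t$, and let
\[
A(f)=\rho\sum_{j\in S_t}\xi_jf(j)-L_{t-1}(f),
\qquad
\varphi(x)=\max_{f\in\F}\bigl(A(f)+\rho\,x f(i)\bigr).
\]
Let $g\in\F$ maximize $A(f)-\ell(f(i),y)$, and note that $g$ does not depend on $\xi_i$. The function $\psi(x)=\varphi(x)-A(g)-\rho\,x\,g(i)$ is nonnegative, convex and Lipschitz. Since $f_t$ attains the maximum in $\varphi(\xi_i)$, we have $\psi'(\xi_i)=\rho\,(f_t(i)-g(i))$ whenever $\psi$ is differentiable at $\xi_i$, which happens almost surely. By the Lipschitz property and Lemma~\ref{lem:tail},
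\[
\E_{\xi_i}\ell\bigl(f_t(i),y\bigr)-\ell\bigl(g(i),y\bigr)
\le\E_{\xi_i}|\psi'(\xi_i)|
\le\E_{\xi_i}\psi(\xi_i)
=\E_{\xi_i}\varphi(\xi_i)-A(g).
\]
Moving $A(g)$ to the left and averaging over the other $\xi_j$ gives \eqref{eq:step}.

To compare the two complexities, write $\xi_i=\sigma_i|\xi_i|$. The function $a\mapsto\E_\sigma\max_f\sum_ia_i\sigma_if(i)$ is convex and even in each $a_i$, and hence nondecreasing in each $|a_i|$. Thus $\Lap(\F)\le\Rad(\F)\,\E\max_i|\xi_i|$. The maximum of $T$ independent standard exponential variables has mean $H_T$.
\end{proof}

\section{A Matching Lower Bound}
\label{sec:lower}

A large Laplace complexity does not by itself force a large regret. For the standard basis vectors, $\Lap(\F)$ is of order $\ln T$, but always playing $e_1$ has regret at most $2$. An expert whose only nonzero coordinate has been revealed is a safe place to stay.

We remove this safety by giving each expert many additional instances, on which its predictions are very small. They contribute little to the Rademacher complexity, because random signs cancel. An adversary, however, can use them to keep charging the expert.

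\begin{theorem}
\label{thm:lower}
Let $N\ge3$ and $K\ge1$ be integers, let $M=\lceil4K\ln N\rceil$, and let $T\ge N(M+1)$. There is a class $\F\subseteq\{0,1/K,1\}^T$ of $N$ experts such that
\[
\Vp(\F)\ge\ln N-3
\qquad\text{and}\qquad
\Rad(\F)\le1+\frac{4\ln N}{\sqrt K}.
\]
\end{theorem}
\begin{proof}
Take $N$ disjoint blocks, each consisting of one \emph{heavy} instance and $M$ \emph{light} instances. Expert $j$ predicts $1$ on the heavy instance of block $j$, predicts $1/K$ on its light instances, and predicts $0$ elsewhere. The heavy instances contribute at most $1$ to $\Rad(\F)$. By Massart's inequality, the light ones contribute at most $\sqrt{2M\ln N}/K$. Since $M\le5K\ln N$, the bound on $\Rad(\F)$ follows.

The adversary is oblivious, and generates its sequence using independent clocks in continuous time. The forecaster sees only the resulting sequence. The clock of each block first rings after an exponential time of rate $1$, and from then on rings as a Poisson process of rate $K$. At the first ring, the adversary presents the heavy instance of the block. At each later ring, it presents an unused light instance of the block. All these instances get the outcome $-1$.

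Call a block \emph{fresh} if its clock has not yet rung. Let $\tau_1$ be the first time at which only one block is fresh, and let $\tau_2$ be the first time at which some clock has rung $M+1$ times. At time $\tau=\min\{\tau_1,\tau_2\}$ the adversary stops following the clocks and picks a fresh block $j^*$. It presents all remaining instances, with outcome $+1$ inside block $j^*$ and $-1$ outside it. On each of these rounds expert $j^*$ does at least as well as any other expert. On all earlier rounds it predicted $0$. Hence the regret is at least the sum of the forecaster's predictions up to time $\tau$.

Consider a round of the first phase. Given the previous rounds, let $\lambda_j\in\{1,K\}$ be the current rate of clock $j$, and let $\lambda=\sum_j\lambda_j$. The next instance comes from block $j$ with probability $\lambda_j/\lambda$, in which case expert $j$ predicts $1/\lambda_j$. So \emph{every} expert has expected prediction $1/\lambda$, and this is also the expected time until the next ring. Summing over rounds, every proper forecaster has expected regret at least $\E\tau$.

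It remains to bound $\E\tau$. Let $\theta=\ln N$. The number $X_s$ of fresh blocks at time $s$ is binomial with parameters $N$ and $e^{-s}$, so
\[
\Prob(\tau_1\le s)=\Prob(X_s\le1)\le\E\frac{2}{1+X_s}\le\frac{2e^{s}}{N+1}.
\]
If $Z$ is Poisson with mean $K\theta$, then Markov's inequality applied to $e^Z$ gives
\[
\Prob(\tau_2\le\theta)\le N\,\Prob(Z\ge M)\le Ne^{(e-1)K\theta-M}\le\frac1N .
\]
Therefore
\[
\E\tau\ge\int_0^\theta\Prob(\tau>s)\,ds\ge\theta-\frac{2(N-1)}{N+1}-\frac{\theta}{N}\ge\ln N-3.\qedhere
\]
\end{proof}

This determines the price of properness, including its leading constant.

\begin{corollary}
\label{cor:sharp}
$\ln T-5\ln\ln T-O(1)\le P(T)\le\ln T+1$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:laplace}. For large $T$, apply Theorem~\ref{thm:lower} with $K=\lceil\ln^4T\rceil$ and $N=\lfloor T/(7\ln^5T)\rfloor$, which satisfy $N(M+1)\le T$. Then $\Rad(\F)\le1+4/\ln T$ and $\Vp(\F)\ge\ln T-5\ln\ln T-O(1)$.
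\end{proof}

\section{Experts with Few Values}
\label{sec:levels}

The class in Theorem~\ref{thm:lower} uses only three values, but they lie at very different scales. We now show that such a separation of scales is necessary, and that the construction exploits it optimally.

\begin{theorem}
\label{thm:levels}
There is a universal constant $C$ such that for every $\F\subseteq\Gamma_K^T$ and every $\rho$-Lipschitz loss, some proper forecaster has expected regret at most $C\rho\sqrt K\,\Rad(\F)$. Moreover, uniformly over $K\ge1$ and $T\ge2$,
\[
P_K(T)=\Theta\bigl(\min\{\sqrt K,\ln T\}\bigr).
\]
\end{theorem}

The idea is to discard most of the experts, and run the Laplace Forecaster on the rest. Two lemmas are needed. The first says that the two complexities are comparable for a class of small cardinality. It is proved in the appendix.

\begin{lemma}
\label{lem:compare}
Every finite $\G\subseteq[-1,1]^T$ satisfies $\Lap(\G)\le3\,\Rad(\G)+4\ln|\G|$.
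\end{lemma}

The second says that a small subclass approximates $\F$ in the $\ell_1$ norm. It relies on the following results of Talagrand \cite{Tal93}, which we quote from \cite[Corollary~2.4 and Theorem~2.7]{BL14}.
\begin{itemize}
\item[(a)] \emph{Contraction.} Suppose that $\phi_1,\dots,\phi_K:\reals\to\reals$ satisfy $\sum_j|\phi_j(x)-\phi_j(x')|\le|x-x'|$ for all $x,x'$. Then $\E\max_{f\in\F}\sum_{i,j}\sigma_{ij}\phi_j(f(i))\le\Rad(\F)$, where the $\sigma_{ij}$ are independent random signs.
\item[(b)] \emph{Minoration.} There is a universal constant $C_0\ge1$ such that if $v_1,\dots,v_N$ satisfy $\|v_k\|_\infty\le b$ for all $k$ and $\|v_k-v_l\|_2\ge a$ for all $k\ne l$, then $\E\max_k\ip{\sigma}{v_k}\ge C_0^{-1}\min\{a\sqrt{\ln N},\,a^2/b\}$.
\end{itemize}

\begin{lemma}
\label{lem:net}
Let $\F\subseteq\Gamma_K^T$, and let $\Delta=2C_0\sqrt K\,\Rad(\F)$. There is a subclass $\G\subseteq\F$ with $\ln|\G|\le\Delta/8$, such that every $f\in\F$ is within $\ell_1$ distance $\Delta$ of some $g\in\G$.
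\end{lemma}
\begin{proof}
We may assume that $\Rad(\F)>0$. Let $\G$ be a maximal subset of $\F$ whose pairwise $\ell_1$ distances are at least $\Delta$. The approximation property follows from maximality.

To bound $|\G|$, we write each prediction in unary. For $j\in[K]$, let $\phi_j(x)$ be the number $x+1-2(j-1)/K$ clipped to the interval $[0,2/K]$. These functions satisfy the hypothesis of (a). For $g\in\G$, let $v_g=(\phi_j(g(i)))_{i,j}$. All entries of $v_g$ are $0$ or $2/K$, and $\|v_g-v_{g'}\|_1=\|g-g'\|_1$. Hence $\|v_g-v_{g'}\|_2^2\ge2\Delta/K$ for distinct $g,g'\in\G$. Applying (a), and then (b) with $a^2=2\Delta/K$ and $b=2/K$, we get
\[
C_0\,\Rad(\F)\ge\min\Bigl\{\sqrt{2\Delta\ln|\G|/K},\ \Delta\Bigr\}.
\]
Since $\Delta>C_0\,\Rad(\F)$, the first term in the minimum is at most $C_0\,\Rad(\F)=\Delta/(2\sqrt K)$. This rearranges to $\ln|\G|\le\Delta/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levels}]
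Run the Laplace Forecaster on the subclass $\G$ of Lemma~\ref{lem:net}. Since no instance is repeated, the best expert in $\G$ loses at most $\rho\Delta$ more than the best expert in $\F$. By Theorem~\ref{thm:laplace} and Lemma~\ref{lem:compare}, the expected regret with respect to $\F$ is at most
\[
\rho\bigl(\Delta+3\,\Rad(\G)+4\ln|\G|\bigr)\le\rho\,\bigl(3+3C_0\sqrt K\bigr)\Rad(\F).
\]
Together with Theorem~\ref{thm:laplace}, this gives the upper bound on $P_K(T)$.

For the lower bound we may assume that $T$ is large, since $P_K(T)\ge1$. Apply Theorem~\ref{thm:lower} with $N=\lfloor\sqrt T\rfloor$, and with $K'=\min\{K,\lceil\ln^2T\rceil\}$ in place of $K$. The map $x\mapsto-1+2K'x/K$ sends $\{0,1/K',1\}$ into $\Gamma_K$, and multiplies the regret and the Rademacher complexity by the same factor. For large $T$ we have $\sqrt{K'}\le3\ln N$ and $\ln N\ge6$, so
\[
P_K(T)\ge\frac{\ln N-3}{1+4\ln N/\sqrt{K'}}\ge\frac{\sqrt{K'}}{14}.\qedhere
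\]
\end{proof}

\section{The Limits of ERM-Based Forecasters}
\label{sec:oracle}

The forecaster of Theorem~\ref{thm:levels} inspects the whole class in order to choose $\G$. We now show that its guarantee cannot be obtained by an efficient reduction to ERM.

An \emph{oracle forecaster} is a proper forecaster which knows $T$ but not $\F$. It may submit any $u\in\reals^T$, and receives the lexicographically first maximizer of $\ip{u}{f}$ over $\F$. For a binary class, such a call can perform ERM for any loss and any weighted sample. The forecaster may commit to any member of $\F$, whether or not the oracle has returned it.

\begin{theorem}
\label{thm:oracle}
There is a constant $c>0$ such that the following holds for all large $T$. For every randomized oracle forecaster making at most $\exp(cT^{1/4})$ calls, there is a class $\F\subseteq\{-1,+1\}^T$ with $\Rad(\F)>0$, and a fixed sequence labeled by a member of $\F$, on which the expected regret under the absolute loss is at least $c\,\Rad(\F)\ln T$.
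\end{theorem}

In the construction, the class has $n$ levels and the game runs in stages. During stage $k$, the experts of lower levels predict poorly, and those of level $k$ are exposed to a small risk of order $1/(n-k)$. The higher levels contain the information needed to avoid this risk, but they are hidden from the oracle by a large number of decoys. Hiding the later parts of an instance behind the earlier ones is a familiar device in oracle lower bounds for convex optimization \cite{Nem94}.

\begin{proof}
Let $n=\lfloor(T/9)^{1/4}\rfloor$, $B=n^3$, $m=8B$ and $d=nm$. We use $d+nB=9n^4$ instances, and allow the forecaster $2^n$ calls. We construct a random class and a random sequence, and bound the average regret.

\medskip\noindent\emph{The class.}
There are $d$ \emph{main} instances, divided into $n$ blocks of size $m$. The other instances are divided into $B$ \emph{slots} of size $n$. Draw the following objects independently and uniformly:
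\begin{itemize}
\item a key $s\in\{-1,+1\}^d$;
\item for each $k\in[n]$, a list $D_k$ of $M_k=4^{n(n-k+1)}$ decoys in $\{-1,+1\}^d$;
\item for each slot, a ranking of its instances from $1$ to $n$.
\end{itemize}
Let $A_k$ be the set of vectors that agree with $s$ on blocks $1,\dots,k$, and with some decoy of $D_k$ on all later blocks. An expert belongs to $\F_k$ if its main part lies in $A_k$, and in each slot it predicts $+1$ on exactly one instance, whose rank is at least $k$. Let $\F=\F_1\cup\dots\cup\F_n$. The top level $\F_n$ consists of a single expert $f^*$, with main part $s$ and with $+1$ on the instances of rank $n$.

There are at most $2M_1\le e^{2n^2}$ different main parts, and each slot contributes at most $2$ to the Rademacher complexity. By Massart's inequality, every realization of $\F$ satisfies
\begin{equation}
\label{eq:radsmall}
0<\Rad(\F)\le\sqrt{4dn^2}+2B\le8B.
\end{equation}

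\medskip\noindent\emph{The sequence.}
All outcomes are given by $f^*$, so the regret equals the forecaster's loss. For $k=1,\dots,n-1$, stage $k$ consists of $B$ pairs of rounds. The $b$-th pair presents two instances in a uniformly random order: the instance of rank $k$ in slot $b$, and a uniformly random unused instance of block $k$. Stage $n$ presents all remaining instances.

\medskip\noindent\emph{Two likely events.}
Let $E_0$ be the event that for all $j<k\le n$, every decoy of $D_j$ differs from $s$ on at least $m/4=2B$ instances of block $k$. By Hoeffding's inequality and a union bound, $E_0$ fails with probability at most $ne^{2n^2-m/8}=ne^{2n^2-n^3}$.

For $1\le k<n$, consider the sign vectors indexed by blocks $k+1,\dots,n$. Let $E_k$ be the event that every halfspace containing more than a $2d^2/M_k$ fraction of these vectors contains the restriction of some decoy of $D_k$. Halfspaces cut out at most $2^{d^2}$ different subsets of this cube, so $E_k$ fails with probability at most $2^{d^2}e^{-2d^2}\le e^{-d^2}$. Note that $E_k$ depends only on $D_k$.

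\medskip\noindent\emph{The higher levels stay hidden.}
Define an \emph{ideal run}, which uses the same randomness as the real one, except that calls made during stage $k$ are answered using the class $\F_1\cup\dots\cup\F_k$. If the forecaster exceeds its budget or fails to commit in the ideal run, we stop it. The two runs coincide unless some call of the ideal run receives an answer that differs from the true one.

Consider a call $u$ made during stage $k<n$ of the ideal run. Lexicographic tie-breaking amounts to a small perturbation of $u$, so we may assume that distinct sign vectors have distinct scores $\ip{u}{f}$. Every pattern on the slots that is allowed at a higher level is also allowed at level $k$. Hence the answer can differ from the true one only if some member of $A_{k+1}\cup\dots\cup A_n$ outscores all of $A_k$ on the main instances. All these vectors agree on blocks $1,\dots,k$. On the later blocks, the vectors that outscore all of $A_k$ form a halfspace containing no decoy of $D_k$. On the event $E_k$, this halfspace has measure at most $2d^2/M_k$.

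The lists $D_1,\dots,D_k$ and the first $k$ stages of the ideal run are jointly independent of $D_{k+1},\dots,D_n$ and of the blocks of $s$ after the $k$-th. Conditionally on the former, each of the $M_{k+1}+\dots+M_n\le2M_k4^{-n}$ higher-level main parts is therefore uniformly distributed on blocks $k+1,\dots,n$. So on $E_k$, the answer differs from the true one with conditional probability at most $4d^24^{-n}$. Summing over calls, the two runs differ with probability at most
\[
\delta=ne^{-d^2}+4d^22^{-n}.
\]

\medskip\noindent\emph{The loss in the ideal run.}
Call a sign vector \emph{legal} in stage $k$ if it has exactly one $+1$ in each slot and, in case any of these has rank less than $k$, it agrees on block $k$ with a decoy of $D_1,\dots,D_{k-1}$. Every member of $\F$ is legal in every stage. In the ideal run, we charge the forecaster its actual loss when it commits to a legal vector, and charge it $2$ otherwise, including after it has been stopped. When the two runs coincide, the total charge equals the real loss.

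Consider the first round of pair $b$ in stage $k<n$. Condition on $s$, on all decoys, on the forecaster's random bits, and on the instances presented so far, and suppose that $E_0$ holds. The classes $\F_1,\dots,\F_k$ depend on the rankings only through the ranks below $k$, which have all been presented. Thus the conditioning determines $f_t$, while the instance of rank $k$ in slot $b$ remains uniform among the $n-k+1$ unused instances of that slot. If $f_t$ is not legal, the charge is $2$. Otherwise there are two cases.
\begin{itemize}
\item Suppose the $+1$ of $f_t$ in slot $b$ is on an unused instance. With probability $\frac12\cdot\frac1{n-k+1}$, this instance is presented now, with outcome $-1$, and the loss is $2$.
\item Suppose it is on an instance of rank less than $k$. Then $f_t$ disagrees with $s$ on at least $2B$ instances of block $k$, of which fewer than $B$ have been used. With probability at least $\frac12\cdot\frac Bm=\frac1{16}$, one of them is presented now, and the loss is $2$.
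\end{itemize}
In all cases the expected charge is at least $\min\{\frac18,\frac1{n-k+1}\}$. Charges and losses are nonnegative, and the total charge is at most $2T$. Hence the expected loss in the real run is at least
\[
\Prob(E_0)\,B\sum_{j=2}^{n}\min\Bigl\{\frac18,\frac1j\Bigr\}-2T\delta\ \ge\ B(\ln n-2)
\]
for large $n$. Some realization of the class and the sequence attains this bound. By \eqref{eq:radsmall}, the expected regret on it is at least $\frac18(\ln n-2)\,\Rad(\F)$, which proves the theorem.
\end{proof}

Since $\{-1,+1\}\subseteq\Gamma_K$, Theorems~\ref{thm:laplace} and~\ref{thm:oracle} and Corollary~\ref{cor:sharp} give the last column of the table in the introduction. In particular, raising the number of calls from $T$ to $\exp(cT^{1/4})$ improves the worst-case ratio of the Laplace Forecaster by at most a constant factor.

\section{Application 1: Classes of Bounded VC Dimension}
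\label{sec:vc}

For binary classes of VC dimension $d$, Kakade and Kalai \cite{KK05} gave a proper ERM-based algorithm with regret $O(T^{3/4}\sqrt{d\ln T})$. The optimal rate $O(\sqrt{dT})$ was obtained in \cite{CS11} by an improper algorithm. Theorem~\ref{thm:oracle} shows that the underlying bound of order $\Rad(\F)$ cannot be made both proper and oracle-efficient. The worst-case rate can.

\begin{theorem}
If $\F\subseteq\{-1,+1\}^T$ has VC dimension $d\ge1$, then the Laplace Forecaster has expected regret $O(\sqrt{dT})$ under the zero-one loss, using one weighted ERM call per round.
\end{theorem}
\begin{proof}
The covering numbers of $\F$ in $L_2(Q)$ at scale $\epsilon\le1$ are at most $(2/\epsilon)^{O(d)}$, uniformly over distributions $Q$ on $[T]$. Taking $Q(i)$ proportional to $a_i^2$, Dudley's entropy bound gives $\E\max_f\sum_ia_i\sigma_if(i)=O(\sqrt d\,\|a\|_2)$ for every $a\in\reals^T$. See \cite{VW96} for both facts. Substituting $a_i=|\xi_i|$ and using $\E\|\xi\|_2\le\sqrt{2T}$, we get $\Lap(\F)=O(\sqrt{dT})$. The zero-one loss is half the absolute loss, so Theorem~\ref{thm:laplace} applies.
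\end{proof}

\section{Application 2: Online Collaborative Filtering}
\label{sec:cf}

Here the instances are the $T=n^2$ entries of an $n\times n$ matrix. The adversary requests distinct entries in any order, and the number of requests is not known in advance. Let $\W$ be the class of matrices with entries in $[-1,1]$ and trace norm at most $r$. For $r=O(n)$, the algorithm of \cite{CS11} has regret $O(n^{3/2})$, and computes its prediction once the entry has been requested. Other efficient algorithms appear in \cite{HKS12,RSS12}. The Laplace Forecaster attains the same rate in expectation while maintaining a complete matrix in $\W$.

\begin{theorem}
For any $\rho$-Lipschitz loss, the Laplace Forecaster on $\W$ has expected regret $O(\rho\,r\sqrt n)$ after any number of rounds. If the loss is convex, each round requires solving one convex program.
\end{theorem}
\begin{proof}
Let $\Xi$ be an $n\times n$ matrix of independent Laplace variables. Since the trace norm is dual to the spectral norm, $\Lap(\W)\le r\,\E\|\Xi\|$. By a theorem of Lata{\l}a \cite{Lat05}, a square matrix of independent centered entries with bounded fourth moments has expected spectral norm $O(\sqrt n)$. The regret bound now follows from Theorem~\ref{thm:laplace}. For a convex loss, Algorithm~\ref{alg:laplace} maximizes a concave function over the convex set $\W$.
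\end{proof}

Ratings usually come from a small scale, such as one to five stars. For an arbitrary class of matrices with entries on such a scale, Theorem~\ref{thm:levels} shows that maintaining a matrix from the class costs only a constant factor in regret. Theorem~\ref{thm:oracle} shows that achieving this efficiently requires more than an ERM oracle for the class.

\section{Appendix: Comparing the Two Complexities}

We prove Lemma~\ref{lem:compare} by replacing one variable at a time in a smooth approximation of the maximum. This is Lindeberg's method, in the form used by Chatterjee \cite{Cha05}.

Let $\Psi(x)=4\ln\sum_{g\in\G}\exp(\ip{x}{g}/4)$, so that
\[
\max_{g\in\G}\ip{x}{g}\le\Psi(x)\le\max_{g\in\G}\ip{x}{g}+4\ln|\G|.
\]
It suffices to show that $\E\Psi(\xi)\le\E\Psi(3\sigma)$. Fix all coordinates except the $i$-th, and let $\varphi$ be the resulting function of one variable. We will show that $\E\varphi(\xi_i)\le\E\varphi(3\sigma_i)$.

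Under the distribution on $\G$ proportional to $\exp(\ip{x}{g}/4)$, the variance of $g(i)$ is $4\varphi''$, and its third central moment is $16\varphi'''$. Since $g(i)$ is always within $2$ of its mean, $|\varphi'''|\le\varphi''/2$. Writing $v=\varphi''(0)$, it follows that
\[
v\,e^{-|u|/2}\le\varphi''(u)\le v\,e^{|u|/2}\qquad\text{for all }u\in\reals.
\]
Now apply Taylor's formula with integral remainder. The linear term has mean zero, and $\E(|\xi_i|-u)_+=e^{-u}$ for $u\ge0$. Therefore
\begin{align*}
\E\varphi(\xi_i)-\varphi(0)&\le v\int_0^\infty e^{-u}e^{u/2}\,du=2v,\\
\E\varphi(3\sigma_i)-\varphi(0)&\ge v\int_0^3(3-u)\,e^{-u/2}\,du=\bigl(2+4e^{-3/2}\bigr)v\ge2v.
\end{align*}
Replacing $\xi_i$ by $3\sigma_i$ for $i=1,\dots,T$ in turn completes the proof. \qed

\end{document}
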